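# Instability of Fast-Mixing Queue-Based Random Access via Occupation Bounds for Time-Inhomogeneous Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that fast mixing does not imply stability for queue-based random access. In these protocols, a node with backlog $q$ releases the channel at a rate of order $q^{-a}$. Ghaderi, Borst and Whiting argued informally that every load inside the capacity region is stabilized when $a<1/\alpha(G)$, where $\alpha(G)$ is the independence number of the conflict graph. We disprove this criterion, and every other criterion that gives a positive threshold in terms of $\alpha(G)$ alone. For each $a\in(0,1/4)$, we construct a graph with $\alpha(G)=4$ and $O(\log(1/a))$ nodes on which the protocol is transient below capacity. An exponent that works on all $n$-node graphs must therefore be $2^{-\Omega(n)}$. For Glauber rates, we also show that the size of our construction is optimal up to a polynomial. Both results use an occupation bound for time-inhomogeneous chains with diverging hitting times.

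## 1 Introduction

Carrier-sense multiple access lets the nodes of a wireless network share a channel without a central scheduler. In its queue-based versions, nodes with longer backlogs hold the channel for longer. Such protocols can match the throughput of Max-Weight scheduling [18] when holding times grow very slowly with the backlog [10, 12, 15]. Slow growth causes large delays [3], which has motivated the study of holding times that grow as a power $q^a$ [4, 5, 9].

In this work, we ask how large $a$ can be before throughput is lost. If the backlogs are frozen and the largest is $R$, the schedule mixes in time $O(R^{a\alpha(G)})$. The largest backlog needs time of order $R$ to change appreciably, so the two time scales separate when $a<1/\alpha(G)$. Ghaderi, Borst and Whiting [9, Section III-B] call this regime *fast mixing*. They give an informal fluid argument for stability throughout the capacity region, and describe its rigorous justification as a major challenge.

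We show that the conclusion is false. A similar setting arises in the analysis of Boltzmann Q-learning by Singh, Chandak, Moulines, Borkar and Bambos [17]. There, a logarithmic inverse temperature produces a time-inhomogeneous chain with polynomially growing hitting times. The chain is controlled through a Poisson equation solved in terms of the hitting time of a designated state. Random access has the same structure, with $a\log(1+q)$ as the Boltzmann weight. One step of our proof uses such an equation, with an *inefficient* schedule as the designated state, to show that the network stays there long enough to lose throughput.

### 1.1 Main contributions

**Instability under Fast Mixing.** For every $J\ge1$, we construct a graph with $30J+31$ nodes and independence number $4$ that is unstable below capacity for every $a>(2/3)^J$. The mixing time can thus be an arbitrarily small power of the backlog. The result covers both the model of [9] and Glauber rates.

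**Size of the Smallest Unstable Network.** For Glauber rates with a small exponent $a$, the smallest unstable network has $(\log(1/a))^{\Theta(1)}$ nodes. Moreover, any exponent that is throughput optimal on all $n$-node graphs gives a heavy-traffic backlog of at least $(1-\rho)^{-2^{\Omega(n)}}$ on the complete graph.

**Occupation Bound for Time-Inhomogeneous Chains.** We solve the Poisson equation for the time-averaged generator. This removes the need for slowly varying rates, which fails at short queues.

### 1.2 Past works

Rajagopalan, Shah and Shin [12] and Shah and Shin [15] proved throughput optimality for logarithmic holding times. Ghaderi and Srikant [10] treated subpolynomial holding times. These algorithms use information about the largest backlog. Shah, Shin and Tetali [16] gave a different protocol that needs no message passing.

For polynomial holding times, Ghaderi et al. [9] proved instability on a six-node graph when the growth is superlinear. They suggested that smaller powers might also fail in larger networks. Their mechanism is *sluggish mixing*, in which a schedule persists for a time comparable to the largest backlog. From their work we borrow the idea of charging inefficient schedules against a workload. Our mechanism is different, and operates on the much shorter time scale $R^a$.

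Castiel et al. [5] used Poisson equations to obtain heavy-traffic limits on complete graphs. Castiel [4] obtained fluid limits on complete graphs, and on general graphs until a fluid queue empties. Our instability comes from queues that vanish on the fluid scale. Robert and Véber [14] analyzed such intermediate scales for a single resource with logarithmic weights.

Our graph has a face of its capacity region that is exponentially close to the convex hull of the other schedules. Exponential ill-conditioning of $0/1$ systems is a known phenomenon [1].

### 1.3 Outline and notation

Section 2 gives the occupation bound, Section 3 the model, and Section 4 the main results. All proofs are in the appendices. We identify a set of nodes with its indicator vector. The letters $c,C$ denote positive constants that may depend on the graph and the rate functions, but not on the scale parameter $R$.

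## 2 Occupation bounds for time-inhomogeneous chains

Let $q$ be an irreducible rate matrix on a finite set $\mathcal Y$, with stationary distribution $\pi$. Let $(y_t)$ be an adapted jump process on $\mathcal Y$ with deterministic initial state, and let $\tau$ be a bounded stopping time.

**Assumption 1.** There are $K\ge1$ and deterministic closed intervals $I_{ij}\subseteq[q(i,j)/K,\ Kq(i,j)]$ such that, up to time $\tau$, the intensity of a jump from the current state $i$ to $j\ne i$ lies in $I_{ij}$.

The intensities may depend on the whole history and may change abruptly.

**Assumption 2.** There are a designated state $i^\star$ and a number $\Theta$ such that every time-homogeneous chain with rates in the intervals $I_{ij}$ hits $i^\star$ from $y_0$ in expected time at most $\Theta$.

### 2.1 Occupation bound

**Theorem 2.1.** *Under Assumptions 1 and 2, for every $j\in\mathcal Y$,*
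$$\mathbb E\int_0^\tau \mathbf 1\{y_t=j\}\,dt\ \le\ K^{2|\mathcal Y|}\,\frac{\pi(j)}{\pi(i^\star)}\,\mathbb E\tau+\Theta .$$

**Remark 1.** If $y_0=i^\star$, we can take $\Theta=0$. The bound then controls states that are unlikely to be visited even once, as the instability proof requires.

**Remark 2.** The designated state and the hitting-time solution of the Poisson equation follow [17]. Averaging the rates is a standard device in Markov control [2], and the factor $K^{2|\mathcal Y|}$ is the usual entrywise perturbation bound [11].

## 3 Queue-based random access

Let $G$ be a conflict graph on a set $V$ of $n$ nodes. A *schedule* is an independent set, and $\mathcal S$ is the set of schedules. The state $(Q(t),\sigma(t))$ consists of the backlogs and the set of active nodes. It evolves as a continuous-time Markov chain:

- Packets arrive at node $y$ at rate $\lambda_y$.
- An active node with a nonempty queue completes packets at rate $1$.
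- An inactive node with no active neighbor activates at rate $\phi_y(Q_y)$.
- An active node deactivates at rate $\psi_y(Q_y)$.

Deactivations may be separate transitions, or may coincide with packet completions. We write $\hat\sigma_y=\sigma_y\mathbf 1\{Q_y>0\}$ for the actual service rate.

**Assumption 3.** There are $a>0$ and $\mathfrak c\ge1$ such that $\phi_y\le\mathfrak c$, $\phi_y(q)\ge1/\mathfrak c$ for $q\ge1$, and
$$\mathfrak c^{-1}(1+q)^{-a}\le\psi_y(q)\le\mathfrak c\,(1+q)^{-a}$$
at every backlog $q$ with which $y$ can be active.

Two standard models satisfy this assumption. The *Glauber rates* of [5] are $\psi(q)=1/(1+(1+q)^a)$ and $\phi=1-\psi$. In the model of [9], one can take $\phi(q)=\mathbf 1\{q\ge1\}$, with a node releasing the channel at a packet completion with probability $\psi(q)=q^{-a}$.

### 3.1 Throughput optimality and fast mixing

**Definition 3.1.** The protocol is *throughput optimal* on $G$ if the chain is positive recurrent for every arrival vector in the interior of $\Lambda=\operatorname{conv}(\mathcal S)$.

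Freeze the backlogs at values at most $R$. From any schedule, the frozen chain is at $\emptyset$ one time unit later with probability at least $c(1+R)^{-a\alpha(G)}$. Its mixing time is therefore $O((1+R)^{a\alpha(G)})$. The *fast-mixing criterion* is the assertion that $a<1/\alpha(G)$ implies throughput optimality. It corresponds to case (iii) of [9, Section III-B].

## 4 Performance of polynomial random access

### 4.1 Instability under fast mixing

The complete graph $K_6$ has 15 edges and 15 perfect matchings (Sylvester's duads and synthemes). Fix a bijection $e\mapsto\mathcal M_e$ from edges to perfect matchings. Two distinct perfect matchings share at most one edge, and an edge outside a perfect matching meets exactly two of its edges.

The graph $G_J$ has a node $u$. For each level $i\in\{0,\dots,J\}$ and each edge $e$ of $K_6$, it also has a *ground node* $x_{i,e}$ and an *anchor* $h_{i,e}$. Every two nodes conflict, except for the following:

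1. $x_{i,e}$ and $x_{i,e'}$, when $e$ and $e'$ are disjoint;
2. $h_{i,e}$ and $x_{i,e}$;
3. $h_{i,e}$ and each node of $L_{i,e}:=\{x_{i-1,e'}:e'\in\mathcal M_e\}$, for $i\ge1$.

We call $P_{i,e}=\{h_{i,e},x_{i,e}\}$ a *pair* and $T_{i,e}=\{h_{i,e}\}\cup L_{i,e}$ a *trap*. Every schedule is $\{u\}$, a subset of a pair, a subset of a trap, or a set of at most three ground nodes on one level. Thus $\alpha(G_J)=4$.

The pairs and $\{u\}$ are called *classes*. They partition $V$ into $m=15J+16$ schedules. A common arrival rate $\lambda\in(0,1/m)$ therefore lies in the interior of $\Lambda$.

**Theorem 4.1.** *Let $J\ge1$, and let Assumption 3 hold on $G_J$ with $a>(2/3)^J$. For every common arrival rate $\lambda<1/m$ sufficiently close to $1/m$, and every initial state, almost surely*
$$\|Q(t)\|_1\to\infty\qquad\text{and}\qquad\limsup_{t\to\infty}\frac{\|Q(t)\|_1}{t}>0 .$$

**Corollary 4.2.** *For every $a\in(0,1/4)$, there is a graph with independence number $4$ and at most $52\log_2(1/a)+61$ nodes on which no protocol satisfying Assumption 3 with exponent $a$ is throughput optimal. In particular, the fast-mixing criterion is false.*

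To see the mechanism, write the backlogs as $R^{\theta_y}$, where $R$ is the largest. Near capacity, almost all time must be spent in classes. Node $u$ holds the channel for periods of length about $R^a$, and each such period lifts every other exponent to at least $a$. To keep the network out of the traps, the smallest ground exponent must then grow by a factor of about $3/2$ per level. Exponents cannot exceed $1$, so this is impossible when $a(3/2)^J>1$.

The theorem also constrains delay, through the flux argument of Bouman, Borst and van Leeuwaarden [3].

**Corollary 4.3.** *If the Glauber rates with exponent $a$ are throughput optimal on all graphs with $n\ge61$ nodes, then $1/a\ge(3/2)^{\lfloor(n-31)/30\rfloor}$. On the complete graph with total load $\rho<1$, the stationary backlog then satisfies*
$$\mathbb E\big[1+\|Q\|_1\big]\ge\rho\left(\frac{\rho}{2n(1-\rho)}\right)^{1/a}.$$

### 4.2 Size of the smallest unstable network

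The next result shows that the size in Corollary 4.2 is optimal up to a polynomial.

**Theorem 4.4.** *There is an absolute constant $C_0$ with the following property. If the Glauber rates with exponent $a$ are not throughput optimal on some graph with $n\ge2$ nodes, then $\log(1/a)\le C_0\,n^3\log n$.*

## 5 Conclusion

We have shown that random access can lose throughput even when the mixing time of the schedule is an arbitrarily small power of the backlog. Queues that vanish on the fluid scale still carry logarithmic weight, and a conflict graph can amplify this weight exponentially in its number of nodes.

**Limitations and Future Directions.** For the worst $n$-node graph, the logarithm of the reciprocal critical exponent lies between $\Omega(n)$ and $O(n^3\log n)$. We do not determine its exact order. Independence numbers $2$ and $3$ are not covered by our construction. Finally, the proof of Theorem 4.1 does not quantify the lost throughput.

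## References

[1] N. Alon and V. H. Vu. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *J. Combin. Theory A*, 1997.

[2] V. S. Borkar. A convex analytic approach to Markov decision processes. *Probab. Theory Related Fields*, 1988.

[3] N. Bouman, S. Borst and J. van Leeuwaarden. Achievable delay performance in CSMA networks. *Allerton*, 2011.

[4] E. Castiel. Fluid limits for queue-based CSMA with polynomial rates, homogenization and reflection. arXiv:2011.06397.

[5] E. Castiel, S. Borst, L. Miclo, F. Simatos and P. Whiting. Induced idleness leads to deterministic heavy traffic limits for queue-based random-access algorithms. arXiv:1904.03980.

[6] W. Cook, A. M. H. Gerards, A. Schrijver and É. Tardos. Sensitivity theorems in integer linear programming. *Math. Programming*, 1986.

[7] Yu. Filonov. A criterion for the ergodicity of discrete homogeneous Markov chains. *Ukrainian Math. J.*, 1989.

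[8] M. Freidlin and A. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, 1984.

[9] J. Ghaderi, S. Borst and P. Whiting. Queue-based random-access algorithms: fluid limits and stability issues. *Stochastic Systems*, 2014. Section numbers refer to arXiv:1302.5945.

[10] J. Ghaderi and R. Srikant. On the design of efficient CSMA algorithms for wireless networks. *CDC*, 2010.

[11] C. A. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. *Numer. Math.*, 1993.

[12] S. Rajagopalan, D. Shah and J. Shin. Network adiabatic theorem: an efficient randomized protocol for contention resolution. *SIGMETRICS*, 2009.

[13] P. Robert. *Stochastic Networks and Queues*. Springer, 2003.

[14] P. Robert and A. Véber. A stochastic analysis of resource sharing with logarithmic weights. *Ann. Appl. Probab.*, 2015.

[15] D. Shah and J. Shin. Randomized scheduling algorithm for queueing networks. *Ann. Appl. Probab.*, 2012.

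[16] D. Shah, J. Shin and P. Tetali. Medium access using queues. *FOCS*, 2011.

[17] R. Singh, S. Chandak, E. Moulines, V. S. Borkar and N. Bambos. Regret and sample complexity of online Q-learning via concentration of stochastic approximation with time-inhomogeneous Markov chains. arXiv:2602.16274.

[18] L. Tassiulas and A. Ephremides. Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. *IEEE Trans. Automat. Control*, 1992.

## A Organization of the appendix

Appendix B lists the standard facts we use, and Appendix C proves Theorem 2.1. Appendix D proves Theorem 4.1 and its corollaries from three lemmas, which are established in Appendix E. Appendix F proves Theorem 4.4 from two lemmas, which are established in Appendix G.

## B Standard facts

**(B1) Prescribed transitions.** Suppose the total jump rate of a Markov chain is at most $C$. The probability that its transitions in $[0,1]$ are exactly a prescribed sequence of length $k$ is at least $e^{-C}/k!$ times the product of their rates.

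**(B2) Tree theorem** [8, Chapter 6]. For an irreducible finite chain, $\pi(i)$ is proportional to the sum, over spanning trees directed towards $i$, of the product of the rates on the tree.

**(B3) Hoffman-type bound** [6]. Let $A$ have $N$ columns and entries in $\{0,\pm1\}$, so that its subdeterminants are at most $N!$ in absolute value. If $Az\le\varepsilon\mathbf 1$ with $\varepsilon\ge0$, there is $z'$ with $Az'\le0$ and $\|z-z'\|_\infty\le N\cdot N!\,\varepsilon$.

**(B4) Drift criterion** [7; 13, Chapter 8]. Consider an irreducible countable chain $X$ with bounded rates, and a function $f\ge0$ with finite sublevel sets and bounded jumps. Suppose that for some $c>0$ and all but finitely many $z$, there is $H_z\ge1$ with $\mathbb E_zf(X(H_z))\le f(z)-cH_z$. Then $X$ is positive recurrent.

## C Proof of Theorem 2.1

The case $j=i^\star$ is trivial, so let $j\ne i^\star$. Put $\nu(i)=\mathbb E\int_0^\tau\mathbf 1\{y_t=i\}dt$, and let $q_t(k)$ be the intensity of a jump to $k$. For $k\ne i$, define
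$$\bar q(i,k)=\frac1{\nu(i)}\,\mathbb E\int_0^\tau\mathbf 1\{y_t=i\}\,q_t(k)\,dt\ \in I_{ik}.$$
If $\nu(i)=0$, choose any value in $I_{ik}$. Let $\bar{\mathcal L}$ and $\bar\pi$ be the generator and stationary distribution of these rates.

For the chain with rates $\bar q$ started at $i$, let $g(i)$ be the expected time spent at $j$ before hitting $i^\star$. Then $g\ge0$, $g(y_0)\le\Theta$, and
$$\bar{\mathcal L}g=-\mathbf 1_{\{j\}}+\frac{\bar\pi(j)}{\bar\pi(i^\star)}\mathbf 1_{\{i^\star\}}.$$
Away from $i^\star$, this is first-step analysis. At $i^\star$, it follows from $\bar\pi\bar{\mathcal L}g=0$.

Dynkin's formula for the original process and the definition of $\bar q$ give
$$\mathbb Eg(y_\tau)-g(y_0)=\sum_i\nu(i)\bar{\mathcal L}g(i)=-\nu(j)+\frac{\bar\pi(j)}{\bar\pi(i^\star)}\nu(i^\star).$$
By (B2), $\bar\pi(j)/\bar\pi(i^\star)\le K^{2|\mathcal Y|}\pi(j)/\pi(i^\star)$. Since $\nu(i^\star)\le\mathbb E\tau$, the theorem follows. ∎

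## D Proofs for instability (Section 4.1)

### D.1 The workload

Set $W=4^{J+1}$ and
$$w(u)=W,\qquad w(x_{i,e})=4^i,\qquad w(h_{i,e})=W-4^i .$$
Every class has weight $W$. A trap has weight $W-4^{i-1}$, and three ground nodes have weight at most $3\cdot4^J$. Hence the *loss rate* $\Delta=W-w\cdot\hat\sigma$ lies in $[0,W]$, and $\Delta\ge1$ whenever $\sigma$ is not a class.

Write $\lambda=(1-\eta)/m$ with $0<\eta\le1/2$, and let $Z=w\cdot Q$. Since $\sum_yw(y)=mW$,
$$Z(t)=Z(0)-\eta Wt+\int_0^t\Delta\,ds+\xi_t. \tag{1}$$
Here $\xi$ is a martingale with $\mathbb E\sup_{s\le t}\xi_s^2\le Ct$, uniformly in $\eta$ and the initial state. In Appendices D and E, we put
$$R=1+Z(0),\qquad H=24m^2R.$$

**Proposition D.1.** *There are $c_0,\eta_0,R_0>0$ such that $\mathbb E\int_0^{2H}\Delta\,dt\ge c_0R$ for all $\eta\le\eta_0$ and all initial states with $R\ge R_0$.*

### D.2 Proof of Theorem 4.1

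Let $B=48m^2W$ and $X=R^{-1}\int_0^{2H}\Delta\,dt\in[0,B]$. Proposition D.1 and convexity give $\mathbb E(1+X)^{-1/2}\le1-c_1$, with $c_1>0$ independent of $\eta\le\eta_0$ and $R\ge R_0$.

Let $R'=1+Z(2H)$. The event $\{\sup_{t\le2H}|\xi_t|\le\eta R\}$ fails with probability at most $C/(\eta^2R)$. On this event, (1) gives
$$R'/R\ge(1+X)\big(1-\eta(B+1)\big).$$
Fix any sufficiently small $\eta>0$. Since $R'\ge1$ always, there are $\vartheta<1$ and $R_1$ such that
$$\mathbb E\big[(R')^{-1/2}\big]\le\vartheta R^{-1/2}\qquad\text{whenever }R\ge R_1. \tag{2}$$

Sample the chain at times $t_0=0$ and $t_{k+1}=t_k+48m^2Y_k$, where $Y_k=1+Z(t_k)$. By (2) and optional stopping, a sample with $Y_k\ge4R_1$ is followed by one below $R_1$ with probability at most $1/2$. From each of the finitely many states with $Y_k<4R_1$, the next sample is at least $4R_1$ with probability bounded away from zero. Thus, almost surely, $Y_k\ge R_1$ for all large $k$.

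For each $k_0$, the process $(\vartheta^{-k}Y_k^{-1/2})_{k\ge k_0}$, stopped when $Y_k<R_1$, is a nonnegative supermartingale and so is almost surely bounded. Hence $Y_k$ and $t_k$ grow at least geometrically. It follows that $\limsup t_{k+1}/t_k>1$, that is, $\limsup Y_k/t_k>0$.

Finally, $\sum_k1/Y_k<\infty$. By the conditional Borel–Cantelli lemma, the martingale fluctuation on $[t_k,t_{k+1}]$ is eventually at most $\eta Y_k$. Then (1) gives $1+Z(t)\ge(1-\eta(B+1))Y_k$ on that interval, so $Z(t)\to\infty$. ∎

### D.3 Proof of Proposition D.1

Suppose the proposition fails. Then there is a sequence of initial states and loads with
$$R\to\infty,\qquad\eta\to0,\qquad\mathbb E\int_0^{2H}\Delta\,dt=o(R). \tag{3}$$
All limits here and in Appendix E are along this sequence. A set of states, possibly depending on $R$, is *negligible* if the expected time spent in it during $[0,2H]$ is $o(R)$. By (3), the set where $\sigma$ is not a class is negligible.

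Let $\mathcal G$ be the event on which the following hold.

- **(G1)** In every interval $I\subseteq[0,2H]$ with $|I|\ge\log^2R$, each node has between $\lambda|I|/2$ and $2|I|$ arrivals, and at most $2|I|$ departures.
- **(G2)** $Z(t)\ge R/2$ on $[0,2H]$.
- **(G3)** Node $u$ is not active throughout any subinterval of $[0,2H]$ of length $R^a\log^2R$.

We have $\mathbb P(\mathcal G)\to1$. Property (G1) follows from Poisson tail bounds and a union bound over intervals with integer endpoints. It implies that all backlogs stay at most $R+4H$. Property (G2) follows from (1). While $Q_u\le R+4H$, node $u$ deactivates at rate at least $cR^{-a}$, so a union bound over integer starting times gives (G3).

For a class $P$, write $\Pi_P=\prod_{y\in P}(1+Q_y)$. The first lemma says that a class is served only when its backlogs are large.

**Lemma D.2.** *For each class $P$ and each $\gamma<\gamma_0:=\min(1,1/a)$, the set $\{\sigma=P,\ \Pi_P\le R^\gamma\}$ is negligible.*

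The second lemma removes the condition that the class is being served.

**Lemma D.3.** *If $a\le1$, then $\{\Pi_P\le R^\gamma\}$ is negligible for each pair $P$ and each $\gamma<1$.*

If $a\le1/3$, choose $r\in(a^{-1/J},3/2)$. This is possible because $a>(2/3)^J$. Then choose $\delta\in(0,1/4)$ with
$$\frac{1+\delta}{a(1-2\delta)}\le r^J,\qquad(3-2r)\,a(1-2\delta)\ge2\delta. \tag{4}$$
If $a>1/3$, take $\delta=1/8$. In both cases, put $d=(1-\delta)\min(a,1/a)$.

A backlog vector $q$ and a duration $D$ are called *loaded* if:

- **(L1)** $R^d\le D\le H$;
- **(L2)** $\lambda D/2\le q_y\le R+4H$ for all $y\ne u$;
- **(L3)** when $a\le1/3$, also $D\le R^a\log^2R$ and $\Pi_P(q)>R^{1-\delta}$ for every pair $P$.

**Lemma D.4.** *There is $c>0$ such that the following holds for all large $R$ and all loaded $(q,D)$. Started from $(q,\emptyset)$, the chain spends expected time at least $cD$ in traps before time $D$ and before the first activation of $u$.*

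Let $s_1<s_2<\cdots$ be the deactivation times of $u$. Let $D_k$ be the length of the activity period ending at $s_k$, measured from time $0$ if necessary. We estimate $\mathbb E\sum_{s_k\le H}D_k$ in three steps.

*Step 1: the total is at least $R$.* By (1) and (3), $\mathbb EQ_y(H)\le\mathbb EZ(H)\le2R$ for all $y$ and all large $R$. The expected active time of $u$ in $[0,H]$ is at least its expected number of departures, which is at least $\lambda H-2R\ge(12m-2)R$.

No other node is served while $u$ is active. On $\mathcal G$, a period unfinished at time $H$ has therefore lasted at most $\log^2R+2Q_y(H)/\lambda$, for any fixed $y\ne u$. Its expected contribution is at most $8mR+o(R)$. Hence, for large $R$,
$$\mathbb E\sum_{s_k\le H}D_k\ge R. \tag{5}$$

*Step 2: periods for which $(Q(s_k),D_k)$ is not loaded contribute $o(R)$.* The event $\mathcal G^c$ contributes at most $H\,\mathbb P(\mathcal G^c)=o(R)$.

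Consider first the periods with $D_k<R^d$. Put $\gamma=(1-\delta/2)\gamma_0$, so that $d<\min(\gamma,a\gamma)$. The expected number of deactivations of $u$ from a backlog of at least $R^\gamma$ is at most $\mathfrak cHR^{-a\gamma}$. The short periods ending in this way contribute $O(R^{1+d-a\gamma})=o(R)$. Throughout every other short period, (G1) gives $Q_u\le R^\gamma+2R^d$. These periods contribute $o(R)$ by Lemma D.2.

Now let $D_k\ge R^d$. On $\mathcal G$, condition (L2) and the first part of (L3) hold. For a pair $P$, the product $\Pi_P$ cannot decrease while $u$ is active. So if $\Pi_P\le R^{1-\delta}$ at time $s_k$, the same holds throughout the period. When $a\le1/3$, such periods contribute $o(R)$ by Lemma D.3.

*Step 3: loaded periods contribute $o(R)$.* Whether period $k$ is loaded is known at the stopping time $s_k$, and $\sigma(s_k)=\emptyset$. Apply Lemma D.4 at each such $s_k\le H$. The time counted there lies between $s_k$ and the next activation of $u$, and before $s_k+D_k\le2H$. These intervals are disjoint, and $\Delta\ge1$ in a trap. Thus
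$$c\,\mathbb E\sum_{s_k\le H,\ k\text{ loaded}}D_k\le\mathbb E\int_0^{2H}\Delta\,dt=o(R).$$

Steps 2 and 3 contradict (5). ∎

### D.4 Proofs of Corollaries 4.2 and 4.3

For Corollary 4.2, take $J=\lfloor\log(1/a)/\log(3/2)\rfloor+1$ in Theorem 4.1.

For Corollary 4.3, take $J=\lfloor(n-31)/30\rfloor$, and pad $G_J$ to $n$ nodes with isolated nodes of arrival rate $1/2$. Theorem 4.1 then gives $a\le(2/3)^J$.

On the complete graph in stationarity, $p:=\mathbb P(\sigma\ne\emptyset)\ge\rho$. Activations and deactivations occur at equal rates. By Jensen's inequality,
$$n(1-\rho)\ge\tfrac12\,\mathbb E\big[(1+\|Q\|_1)^{-a};\,\sigma\ne\emptyset\big]\ge\frac p2\left(\frac{\mathbb E[1+\|Q\|_1]}p\right)^{-a}.$$
Rearranging and using $p\ge\rho$ completes the proof. ∎

## E Auxiliary results for Appendix D

### E.1 Proof of Lemma D.2

By (G2), it suffices to consider states that also satisfy $Z\ge R/2$. In such a state, some node $y$ has $Q_y\ge R/(2mW)$. Since $\gamma<1$, we have $y\notin P$ for large $R$. By (B1), with probability at least $cR^{-a\gamma}$, the transitions in the next time unit are exactly the deactivations of the nodes of $P$ followed by the activation of $y$.

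Let $\ell=\varepsilon R^{\min(a,1)}$. Until half of its backlog has departed, $y$ deactivates at rate at most $CR^{-a}$. By Markov's inequality, that many departures occur within time $\ell$ with probability at most $C\varepsilon$. For a small constant $\varepsilon$, node $y$ therefore stays active for a further time $\ell$ with probability at least $1/2$.

On every sample path, at most $n(1+(2H+1)/\ell)$ activity periods of length at least $\ell$ begin in $(0,2H+1]$. Integrate over $t\le2H$ the probability that one of them begins in $(t,t+1]$. This bounds the expected time in the states under consideration by
$$CR^{a\gamma}R^{1-\min(a,1)}=o(R).\qquad∎$$

### E.2 Proof of Lemma D.3

Fix $\gamma'\in(\gamma,1)$. Let $\nu$ be the counting measure of departures from $P$ during $[0,2H]$ that occur from states with $\Pi_P\le R^{\gamma'}$. A schedule meeting $P$ is either $P$ itself or not a class. So (3) and Lemma D.2 give $\mathbb E\nu([0,2H])=o(R)$.

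Work on $\mathcal G$, and let $t\in[8m\sqrt R,2H]$ satisfy $\Pi_P(t)\le R^\gamma$. Let $y$ be the node of $P$ with the smaller backlog at time $t$, and put
$$\ell=\max\{4(1+Q_y(t))/\lambda,\ \log^2R\}\le8m\sqrt R .$$
By (G1), node $y$ has at least $\lambda\ell/2-Q_y(t)\ge\lambda\ell/4$ departures in $(t-\ell,t]$. For $s$ in this interval and $z\in P$,
$$1+Q_z(s)\le1+Q_z(t)+2\ell\le C(\log^2R)(1+Q_z(t)).$$
Thus $\Pi_P\le R^{\gamma'}$ throughout the interval, and $\nu((t-\ell,t])\ge\lambda\ell/4$.

By the weak Hardy–Littlewood maximal inequality for finite measures, the set of such $t$ has Lebesgue measure at most $C\nu([0,2H])$. Taking expectations proves the lemma. ∎

### E.3 Proof of Lemma D.4

We use the following property of $G_J$.

**(P)** *Every node outside $T_{i,e}\cup\{x_{i,e}\}$ conflicts with $h_{i,e}$ and with at least two nodes of $L_{i,e}$.*

The conflict with $h_{i,e}$ holds by definition. Only three kinds of outside nodes can be compatible with a node of $L_{i,e}$:

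- A ground node on level $i-1$ has an edge outside $\mathcal M_e$, which meets two edges of $\mathcal M_e$.
- An anchor on level $i-1$ is compatible with only one ground node on that level.
- Another anchor on level $i$ has a matching that shares at most one edge with $\mathcal M_e$.

This proves (P).

*Step 1: choice of the trap.* Put $\omega(s)=\prod_{y\in s}(1+q_y)^a$. Given $U\subseteq V$, call a schedule $s\subseteq U$ *exposed* if some node outside $U$ has no neighbor in $s$. We will find a trap $T$ and a set $U\supseteq T$, with $|U|\le5$ and $u\notin U$, such that
$$\max_{s\subseteq U,\ s\ne T}\frac{\omega(s)}{\omega(T)}\to0,\qquad D\max_{s\text{ exposed}}\frac{\omega(s)}{\omega(T)}\to0. \tag{6}$$
Both maxima are over schedules, and both limits are uniform over loaded $(q,D)$.

*Case A: $a>1/3$.* Let $U=T$ be any trap $T_{i,e}$. Node $x_{i,e}$ conflicts with all of $L_{i,e}$. Together with (P), this shows that an exposed schedule omits at least three nodes of $T$. By (L2), the two quantities in (6) are $O(D^{-a})$ and $O(D^{1-3a})$. Both vanish by (L1).

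*Case B: $a\le1/3$.* Write $1+q_y=R^{\theta_y}$. By (L1) and (L2), for large $R$,
$$a(1-2\delta)\le\theta_y\le1+\delta\qquad(y\ne u).$$
Let $b_i=\min_e\theta_{x_{i,e}}$. By (4), $b_J/b_0\le r^J$, so some $i\ge1$ has $b_i\le rb_{i-1}$. Choose $e$ attaining $b_i$. Write $x,h,L,T$ for $x_{i,e},h_{i,e},L_{i,e},T_{i,e}$, and put $b=b_{i-1}$ and $U=T\cup\{x\}$. By this choice and (L3),
$$\theta_x\le rb,\qquad\theta_h\ge1-\delta-rb,\qquad\theta_y\ge b\quad(y\in L).$$

A schedule in $U$ is a subset of $T$ or of $\{h,x\}$. Proper subsets of $T$ have ratio $O(D^{-a})$. Subsets of $\{h,x\}$ have ratio at most $R^{-a(3-r)b}$. This proves the first part of (6).

By (P), an exposed schedule is $\emptyset$, $\{x\}$, or a single node of $L$. Its ratio is therefore at most $R^{-a\kappa}$, where
$$\kappa=\theta_h+\min(2b,\ 3b-\theta_x)\ge1-\delta+(3-2r)b\ge1+\delta.$$
Here we used $r>1$ and (4). Since $D\le R^a\log^2R$, the second part of (6) follows.

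*Step 2: time spent in the trap.* By (B1), the state at time $1$ is $(q,T)$ with probability at least $c$. On that event, restart the clock. Let $\ell=\lambda D/200$, and let $\tau$ be the earliest of:

- time $\ell$;
- the first activation of a node outside $U$;
- the first time some node of $U$ has had more than $\lambda D/4$ arrivals and departures in total.

By (L2), before $\tau$ each backlog in $U$ stays within $[q_y/2,3q_y/2]$. Consider the reference chain on the schedules in $U$ with activation rates $1$ and deactivation rates $(1+q_y)^{-a}$. It is reversible, with stationary distribution proportional to $\omega$. The process $\sigma(t)\cap U$ satisfies Assumption 1 for this chain with $K=2^a\mathfrak c$. Theorem 2.1, with $i^\star=T$ and $\Theta=0$, gives
$$\mathbb E\int_0^\tau\mathbf 1\{\sigma(t)=s\}\,dt\le C\ell\,\frac{\omega(s)}{\omega(T)}. \tag{7}$$

Nodes outside $U$ can activate only from exposed schedules, and they do so at total rate at most $n\mathfrak c$. By (6) and (7), $\tau$ is such an activation with probability $o(1)$. By Markov's inequality, the third event occurs by time $\ell$ with probability at most $5\cdot2\ell/(\lambda D/4)=1/5$. So $\mathbb E\tau\ge3\ell/4$ for large $R$.

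Again by (6) and (7), the expected time spent outside $T$ before $\tau$ is $o(\ell)$. The expected time in $T$ is thus at least $\ell/2$. Node $u$ is inactive before $\tau$, and $1+\ell\le D$ for large $R$. The lemma follows. ∎

## F Proof of Theorem 4.4

Put
$$N=n(n+1)+1,\qquad\Gamma=N\cdot N!,\qquad\varepsilon=\frac1{2(n+1)(n\Gamma)^{n+2}}.$$
Since $\log(1/\varepsilon)=O(n^3\log n)$, it suffices to prove throughput optimality when $a<\varepsilon/(n2^{n+3})$. A schedule $s$ is called *$\varepsilon$-optimal* for $v\in\mathbb R^V$ if $v\cdot(s'-s)\le\varepsilon$ for all $s'\in\mathcal S$.

### F.1 A limiting occupation measure

Fix an arrival vector $\lambda$ in the interior of $\Lambda$. There is $\eta>0$ such that
$$\operatorname{val}(v):=\max_{s\in\mathcal S}v\cdot(s-\lambda)\ge\eta\|v\|_\infty\qquad\text{for all }v\in\mathbb R^V. \tag{8}$$
In Appendices F and G, let $R=\|Q(0)\|_\infty$ and $H=R/4$. By (B4), it is enough to show that $\mathbb E\|Q(H)\|_1\le\|Q(0)\|_1-\eta H/2$ for all large $R$.

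Suppose this fails along a sequence with $R\to\infty$. Put $\theta_y(t)=\log(1+Q_y(t))/\log R$. With probability tending to one, $R/2\le\|Q(t)\|_\infty\le2R$ on $[0,H]$. Along a subsequence, the law of $(\theta(t),\hat\sigma(t))$ at a uniform time in $[0,H]$ therefore converges weakly to a law $\mu$ for $(\theta,s)$. Under $\mu$, we have $\theta\in[0,1]^V$ and $\max_y\theta_y=1$. We will reach a contradiction by proving
$$\sum_y\mathbb E_\mu[s_y-\lambda_y]\ge\eta. \tag{9}$$

**Lemma F.1.** *Under $\mu$, the schedule $s$ is almost surely $\varepsilon$-optimal for $\theta$.*

Choose $0<t_0<\dots<t_k=1$ with $t_0\le\varepsilon$ and all gaps at most $\varepsilon$, such that none of $t_0,\dots,t_{k-1}$ is an atom of any $\theta_y$. Round $\theta$ up to this grid to obtain $\bar\theta$. Then $s$ is $\varepsilon_0$-optimal for $\bar\theta$, where $\varepsilon_0=(n+1)\varepsilon$.

For $j<k$, a *block of rank $j$* is an event $B$ of positive $\mu$-probability that fixes the vector $(\max(\bar\theta_y,t_j))_y$. Its *low* nodes are those with $\theta_y\le t_j$. The other nodes are *high*, and $\bar\theta$ is fixed on them. Put $s^B=\mathbb E_\mu[s\mid B]$, and let $F_B$ be the smallest face of $\Lambda$ containing $s^B$.

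**Lemma F.2.** *For every block $B$ and every low node $y$ of $B$, we have $s^B_y=\lambda_y$.*

### F.2 A common weight vector

**Proposition F.3.** *If $\dim F_B=d$, there is a vector $v$, equal to $\bar\theta$ on the high nodes of $B$, for which every vertex of $F_B$ is $(n\Gamma)^{d+1}\varepsilon_0$-optimal.*

*Proof.* We use induction on the rank. A block of rank $0$ fixes $\bar\theta$. By (B3), there is a vector within $\Gamma\varepsilon_0$ of $\bar\theta$ for which all schedules occurring in $B$ are exactly optimal. All of $F_B$ is then optimal for it, so $v=\bar\theta$ works.

A block $B$ of rank $j\ge1$ splits into blocks of rank $j-1$, according to which set $Y$ of its low nodes has $\bar\theta_y=t_j$. The faces of these sub-blocks lie in $F_B$. If one of them has dimension $d$, it equals $F_B$, and we reuse its vector.

Otherwise, by Carathéodory's theorem, $s^B=\sum_lp_ls^{B_l}$ is a convex combination, with $p_l>0$, of at most $n+1$ sub-block means. Let $Y_l$ be the set defining $B_l$. Consider the following system in vectors $w^l$ and a scalar $z$:

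- all $w^l$ agree on the high nodes of $B$;
- $w^l_y=z$ for $y\in Y_l$;
- every vertex of $F_{B_l}$ is exactly optimal for $w^l$.

This system is homogeneous, has at most $N$ variables, and has coefficients in $\{0,\pm1\}$. The inductive vectors, together with $z=t_j$, violate it by at most $(n\Gamma)^d\varepsilon_0$. By (B3), it has an exact solution within $\Gamma(n\Gamma)^d\varepsilon_0$ of them.

Lemma F.2 for $B_l$ gives
$$\operatorname{val}(w^l)=\sum_{y\text{ high in }B}w^1_y\,(s^{B_l}_y-\lambda_y)+z\sum_{y\text{ low in }B}(s^{B_l}_y-\lambda_y).$$
Average over $l$ and use Lemma F.2 for $B$. For each $l'$, we obtain
$$\sum_lp_l\operatorname{val}(w^l)=w^{l'}\cdot(s^B-\lambda)\le\operatorname{val}(w^{l'}).$$
An average with positive weights that is at most each of its terms equals each of them. So $s^B$, and hence all of $F_B$, is optimal for $w^1$. Resetting the high coordinates of $w^1$ to $\bar\theta$ costs at most $n\Gamma(n\Gamma)^d\varepsilon_0$ in optimality. ∎

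To prove (9), let $B$ have rank $k-1$. It has at least one high node, and $\bar\theta=1$ on its high nodes. By Proposition F.3 and (B3), $F_B$ is exactly optimal for a vector $w$ that takes a common value $z$ on the high nodes, where
$$|z-1|\le\Gamma(n\Gamma)^{n+1}\varepsilon_0\le1/2.$$
Lemma F.2 and (8) give
$$z\sum_y(s^B_y-\lambda_y)=\operatorname{val}(w)\ge\eta z.$$
Dividing by $z>0$ and averaging over the blocks of rank $k-1$ proves (9), and hence the theorem. ∎

## G Auxiliary results for Appendix F

### G.1 Proof of Lemma F.1

Put $\beta=2na<\varepsilon/2^{n+2}$, and divide $[0,H]$ into windows of length $\ell=R^\beta$, discarding the remainder. Condition on a window starting with backlogs $q$ satisfying $\|q\|_\infty\le2R$. Stop at the end of the window, or earlier if some node has more than $4\ell$ arrivals and departures in total. Early stopping has probability $o(1)$.

Take the reference chain on $\mathcal S$ with activation rates $1$ and deactivation rates $(1+q_y)^{-a}$. Assumption 1 holds with $K=2(1+4\ell)^a$. Its intervals can be taken inside $[1/2,1]$ for activations, and inside $[cR^{-a},1]$ for deactivations. Any schedule can be reached through $\emptyset$ using at most $n$ deactivations and $n$ activations. So (B1) gives $\Theta\le CR^{na}=o(\ell)$.

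Let $i^\star$ be optimal for the initial exponents of the window. By Theorem 2.1, a schedule that is not $\varepsilon/2$-optimal for these exponents has expected occupation time at most
$$CR^{a(\beta2^{n+1}-\varepsilon/2)}\,\ell+\Theta=o(\ell).$$
Before stopping, each exponent moves by at most $\beta+o(1)$, and $n\beta<\varepsilon/2$. Also, $\theta\cdot\hat\sigma=\theta\cdot\sigma$. Thus the expected fraction of time during which $\hat\sigma(t)$ is not $\varepsilon$-optimal for $\theta(t)$ tends to zero. The corresponding set of pairs $(\theta,s)$ is open, so it is $\mu$-null. ∎

### G.2 Proof of Lemma F.2

Let $B$ have rank $j$. Consider
$$\Phi(\theta)=\chi_0\Big(\max_{z\text{ low}}\theta_z\Big)\prod_{z\text{ high}}\chi_z(\theta_z),\qquad f(Q)=Q_y\,\Phi(\theta).$$
Here the functions $\chi$ are fixed, Lipschitz and $[0,1]$-valued. The function $\chi_0$ vanishes on $[t_j,\infty)$, and each $\chi_z$ vanishes on $[0,t_j]$. In particular, $0\le f\le R^{t_j}=o(R)$.

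A jump at a low node changes $\Phi$ by at most $C/((1+\max_{z\text{ low}}Q_z)\log R)$. A jump at a high node $z$ changes $\Phi$ by at most $C/((1+Q_z)\log R)$, and changes it only if $Q_y\le1+Q_z$. The generator applied to $f$ is therefore
$$(\lambda_y-\hat\sigma_y)\,\Phi(\theta)+O(1/\log R),$$
uniformly over states. Apply Dynkin's formula on $[0,H]$, divide by $H$, and let $R\to\infty$. This gives $\mathbb E_\mu[(\lambda_y-s_y)\Phi(\theta)]=0$.

The grid points below $1$ carry no mass. The indicator of $B$ is therefore a $\mu$-almost sure limit of such functions $\Phi$, and bounded convergence completes the proof. ∎
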